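\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{criteria*}{Mode-Selection Criteria}
\newcommand{\E}{\mathsf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\snr}{\mathsf{SNR}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Ssh}{S_{\mathrm{Sh}}}
\newcommand{\Slin}{S_{\mathrm{lin}}}
\newcommand{\Sst}{S_{\mathrm{st}}}
\newcommand{\Scl}{S_{\mathrm{cl}}}
\newcommand{\Jave}{J_{\mathrm{ave}}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Coding-Free Stabilization of a Scalar Plant over Complex Gaussian Channels: The Shannon Limit Needs a Clock}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In coding-free wireless control, the actuator turns each received symbol into a control action and stores nothing. With linear maps, a scalar plant with pole $A>1$ and Gaussian disturbance can be stabilized over a slow-fading channel of known gain once the average received SNR exceeds $A^2-1$. Such maps use only one real dimension of the complex channel, whose Shannon limit is $2(A-1)$. We ask how much of the difference nonlinear coding-free maps can recover, allowing any causal controller. If the actuator map is time-invariant, the SNR threshold lies strictly between the two values for every $A>1$. It equals $A^2-1-o((A-1)^2)$ as $A\to1$, while its ratio to the Shannon limit tends to one as $A\to\infty$. If the map may vary periodically with the symbol index, the threshold equals the Shannon limit for every $A>1$, and the actuator only needs to scale and round. The results extend to any fixed number $n\ge2$ of real channel dimensions. They concern mean-square stabilizability, not the value of the control cost.
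\end{abstract}

\begin{IEEEkeywords}
Coding-free transmission, wireless networked control system, memoryless actuator, parallel Gaussian channels, mean-square stabilization.
\end{IEEEkeywords}

\section{Introduction}
\subsection{Motivation}
Coding-free transmission gives a wireless networked control system (WNCS) the shortest possible latency, because each control action is computed from a single received symbol. Liu, Popovski, Li and Vucetic~\cite{Liu} proposed such a protocol for industrial control, with one linear factor at the controller and another at the actuator. In slow fading, they showed that a scalar plant with pole $A$ needs a received signal-to-noise ratio (SNR) of $A^2-1$. This number decides how many plants a controller can serve.

The scheme of~\cite{Liu} occupies one real dimension of a complex channel, whereas the coded QAM schemes with which it is compared occupy both. The simulations there suggest that coding can be better at low SNR. A linear actuator cannot profit from the second dimension, since it sees only one projection of the received symbol. A nonlinear actuator might, and its latency would be the same. This leads to our question: \emph{Can an actuator that stores no received symbol use the whole capacity of the complex channel?}

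\subsection{Related Work}
\emph{\underline{Control over Gaussian channels}}. Over one real Gaussian channel, linear schemes stabilize a scalar plant whenever the capacity exceeds $\log A$, and no scheme does better~\cite{Tatikonda,Braslavsky,Freudenberg}. Over parallel channels, linear schemes are suboptimal~\cite{Yuksel,Shu}. Kumar \emph{et al.}~\cite{Kumar} reached the capacity of parallel channels by sending a quantized state and its quantization error on different subchannels, with feedback refinement of the Schalkwijk--Kailath type~\cite{SK}; see also~\cite[Theorem~4.3]{Zaidi}, which is stated for plants without disturbance. The receivers in these schemes have memory. We borrow their splitting idea in Section~\ref{sec:clock}.

\emph{\underline{Nonlinear coding-free maps}}. The work closest to ours is that of Khina \emph{et al.}~\cite{Khina}, who used Shannon--Kotel'nikov spirals for control with two channel uses per sample. They obtain stabilizability if $A^2<1+\mathrm{SDR}_0$, where $\mathrm{SDR}_0$ is the signal-to-distortion ratio guaranteed by the map. They also remark that suitably decoded spirals beat linear maps at all SNRs. Their converse is the capacity bound, and a gap remains between the two conditions. Maps that combine quantized and analog coordinates were studied in~\cite{Kleiner}. For a \emph{given} source law, single-letter maps are optimal only under a matching condition~\cite{Gastpar}, and distortion bounds stronger than Shannon's are known~\cite{ZivZakai,Ingber}. These bounds do not settle our question, because in a closed loop the designer also shapes the law of the state. We are not aware of an earlier lower bound above the Shannon limit for stabilization over these channels with an arbitrary time-invariant actuator map.

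\subsection{Contributions}
We consider a scalar plant with pole $A>1$ and Gaussian disturbance, and an average-power-limited Gaussian channel with a fixed number $n\ge2$ of real dimensions. The complex channel is the case $n=2$. The linear threshold and the Shannon limit are
\begin{equation}
\Slin=A^2-1,\qquad \Ssh=n(A^{2/n}-1).
\end{equation}
We call a memoryless actuator \emph{static} if its map is fixed, and \emph{clocked} if its map is periodic in time. Let $\Sst$ and $\Scl$ be the infima of the stabilizing SNR for these two classes, with arbitrary causal controllers. We prove the following.
\begin{itemize}
\item Static actuators never reach the Shannon limit: $\Sst>\Ssh$ for every $A>1$ (Theorem~\ref{th:gap}). The map is only assumed measurable. The proof does not give an explicit value for the gap.
\item As $A\to1$, $\Sst=\Slin-o((A-1)^2)$ (Theorem~\ref{th:low}). Since $\Slin-\Ssh$ has order $(A-1)^2$, static maps recover a vanishing fraction of the loss of the linear scheme.
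\item Nevertheless, $\Sst<\Slin$ for every $A>1$ (Theorem~\ref{th:pulse}), and $\Sst/\Ssh\to1$ as $A\to\infty$ (Theorem~\ref{th:high}).
\item A clock closes the gap: $\Scl=\Ssh$ for every $A>1$ (Theorem~\ref{th:clock}). On complex channels, this divides the power in the multi-plant feasibility condition of~\cite{Liu} by $(A+1)/2$, and no coding scheme can reduce it further.
\end{itemize}
All our constructions use memoryless controllers.

Section~\ref{sec:model} sets up the model. Sections~\ref{sec:lower} and~\ref{sec:design} give the lower bounds and the designs for static actuators. Section~\ref{sec:clock} treats clocked actuators, Section~\ref{sec:num} evaluates the thresholds, and Section~\ref{sec:con} lists what remains open.

\section{System Model}\label{sec:model}
Logarithms are natural. We write $|\cdot|$ for the Euclidean norm, $\|X\|=(\E|X|^2)^{1/2}$, and $e_1,\dots,e_n$ for the coordinate vectors. The symbols $h$, $I$ and $D$ denote differential entropy, mutual information and relative entropy, and $\TV\in[0,1]$ is the total variation distance between laws.

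\subsection{Wireless Communication Channel}
As in the slow-fading case of~\cite{Liu}, the channel coefficient $H$ is fixed and known at both ends, and the noise has variance $\sigma_z^2$ per real dimension. After absorbing $H/\sigma_z$ into the input, the channel is
\begin{equation}
r(t)=v(t)+z(t)\in\R^n,\qquad z(t)\sim\Nn(0,I_n)\ \text{i.i.d.}
\end{equation}
A transmission power $\mathsf P$ corresponds to the received SNR
\begin{equation}
\snr=\limsup_{T\to\infty}\frac1T\sum_{t<T}\E|v(t)|^2=\frac{|H|^2\mathsf P}{\sigma_z^2}.
\end{equation}

\subsection{Control Action and Plant}
The actuator applies $-g_t(r(t))$, where $g_t:\R^n\to\R$ is a Borel map, so that
\begin{equation}\label{plant}
x(t+1)=Ax(t)-g_t(r(t))+w(t),\qquad x(0)=0.
\end{equation}
The disturbance $w(t)\sim\Nn(0,\sigma_w^2)$, $\sigma_w>0$, is i.i.d.\ and independent of the channel noise.\footnote{All the bounds below hold, with the same proofs, for any square-integrable initial state independent of the noises.} We call every such actuator coding-free. This extends the usage of~\cite{Liu}, where $g_t$ is linear. The controller may compute $v(t)$ from $x(0),\dots,x(t)$, the past outputs $r^{t-1}=(r(0),\dots,r(t-1))$, and private randomness.

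\subsection{Performance Metrics}
\begin{definition}[Stabilization thresholds]\normalfont
The plant is stabilized if $\Jave=\limsup_T\frac1T\sum_{t<T}\E x^2(t)<\infty$. The threshold $\Sst$ is the infimum of $\snr$ over stabilizing schemes in which $g_t$ does not depend on $t$. The threshold $\Scl$ is the infimum over those in which $g_t$ is periodic in $t$, with any period.
\end{definition}
Multiplying $x$, $g_t$ and $w$ by a common constant leaves the channel signals unchanged. Hence the thresholds do not depend on $\sigma_w$, and in a construction we may take $\sigma_w$ as small as we like.

We recall the usual entropy bound~\cite{Tatikonda,Freudenberg}. For $t\ge1$,
\[
h(x(t+1)|r^t)\ge\log A+h(x(t)|r^t)\ge\log A+h(x(t)|r^{t-1})-\frac n2\log\Big(1+\frac{\E|v(t)|^2}{n}\Big).
\]
If $\snr<\Ssh$, concavity shows that these entropies grow linearly, so $\Jave=\infty$. This argument also covers receivers with memory. For a linear actuator, it applies with $n=1$ to the projection that the actuator sees, and gives $\snr\ge\Slin$. Together with the scheme of~\cite{Liu}, we have
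\begin{equation}\label{basic}
\Ssh\le\Scl\le\Sst\le\Slin.
\end{equation}

\section{Static-Actuator Case: Lower Bounds}\label{sec:lower}
The idea is as follows. Near capacity, the channel outputs are almost independent. The state is essentially a discounted sum of future control actions, so it predicts a fraction $1-A^{-2}$ of the variance of the current action. However, a Gaussian input of power $\Ssh$ spread evenly over $n$ dimensions predicts at most a fraction $1-A^{-2/n}$ of the variance of any function of the output. The difficulty is that the variance of the action may come from rare and very large values, which information quantities do not control. Most of the work goes into finding a scale at which the comparison is valid.

\subsection{Stationary Loops}
Take a stabilizing scheme with a static map $g$ and finite $\snr$. The time averages of the laws of $(x(t),v(t))$ are tight. For bounded continuous $\phi$, the function $(x,v)\mapsto\E\phi(Ax-g(v+z)+w)$ is continuous, because the law of $v+z$ is continuous in $v$ in total variation. So any weak limit point is the law of a pair $(x,v)$ with $\E x^2<\infty$ and $\E|v|^2\le\snr$ such that, with fresh noises $z,w$ and
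\[
r=v+z,\qquad y=Ax+w,\qquad x'=y-g(r),
\]
the variables $x'$ and $x$ have the same law. We call this a \emph{stationary loop}. Drawing $v(t)$ from the conditional law of $v$ given $x=x(t)$ extends it to a stationary Markov process.

By shifting the argument of $g$, we may assume $\E v=0$. Let $\Sigma$ be the covariance matrix of $v$, and $S=\operatorname{tr}\Sigma$. The change $x\to\lambda x+c$, $g\to\lambda g+(A-1)c$, $w\to\lambda w$ preserves stationarity, so we may rescale and recenter $g$. Write $\Nn_v=\Nn(v,I_n)$, and let $\varphi$ be the density of $\Nn_0$. By Jensen's inequality, the density of $r$ satisfies
\begin{equation}\label{dens}
p_r(\rho)=\varphi(\rho)\,\E e^{\langle\rho,v\rangle-|v|^2/2}\ge e^{-S/2}\varphi(\rho).
\end{equation}
Conditional laws given $r=\rho$ are defined for every $\rho$ by Bayes' formula.

Put $\epsilon=\log A$ and $\delta=I(x';r)$. All the entropies below are finite, because $x'$ and $y$ have finite variance and contain $w$. Since $h(y|r)=h(x'|r)$, we get $I(y;r)-\delta=h(y)-h(x)\ge\epsilon$. As $y\to v\to r$ is a Markov chain,
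\begin{equation}\label{balance}
\epsilon+\delta\le I(v;r)\le\tfrac12\log\det(I_n+\Sigma).
\end{equation}
We also use the identities
\begin{equation}\label{golden}
I(v;r)=\frac S2-D(P_r\|\Nn_0)=\frac n2\log\Big(1+\frac Sn\Big)-D\Big(P_r\,\Big\|\,\Nn\big(0,(1+\tfrac Sn)I_n\big)\Big).
\end{equation}

We study \emph{sequences} of stationary loops of two kinds. The sequence index is suppressed. Limits and the symbols $o(\cdot)$, $O(\cdot)$ refer to it, and $C$ denotes constants that do not depend on it.
\begin{itemize}
\item \emph{Case F (fixed pole):} $A$ is fixed and $S\to\Ssh$. By \eqref{balance} and \eqref{golden}, $\delta\to0$ and $r$ converges in law to $\Nn(0,A^{2/n}I_n)$. Dividing characteristic functions shows that $v$ converges in law to $v_\infty\sim\Nn(0,(A^{2/n}-1)I_n)$. The second moments converge too, so $|v|^2$ is uniformly integrable. The densities $p_r$ are equicontinuous and converge locally uniformly to the density of $r_\infty=v_\infty+z$.
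\item \emph{Case L (low SNR):} $A\downarrow1$ and $S\le A^2-1$. Then $\delta+D(P_r\|\Nn_0)\le S/2-\epsilon=O(\epsilon^2)$.
\end{itemize}
In both cases $\delta=o(\epsilon)$ and $S=O(\epsilon)$.

\subsection{Rare Outputs Carry Little Information}
First, we show that in both cases
\begin{equation}\label{UI}
\lim_{K\to\infty}\limsup\ \epsilon^{-1}\E\big[|v|^2;|v|>K\big]=0.
\end{equation}
In Case F this is uniform integrability. In Case L it reflects the second-order inefficiency of flash signaling~\cite{Verdu}, and we prove it directly. The function $\psi(\rho)=(|\rho|-K)_+^2$ is even and convex. Hence, for each fixed $v$, $\E\psi(v+z)$ is at least $\E\psi(z)$ and at least $\psi(v)$. Also $\psi(v)\ge|v|^2/4$ when $|v|>2K$. For large $K$, it follows that
\[
\tfrac18\E\big[|v|^2;|v|>2K\big]\le\E\psi(r)-\E\psi(z).
\]
Let $\zeta_K^2=\E[\psi(z)^2e^{\psi(z)/4}]$, which tends to $0$ as $K\to\infty$. For $0<\lambda\le1/4$, the variational formula for relative entropy gives
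\[
\lambda\E\psi(r)\le D(P_r\|\Nn_0)+\log\E e^{\lambda\psi(z)}\le C\epsilon^2+\lambda\E\psi(z)+\lambda^2\zeta_K^2.
\]
The choice $\lambda=\epsilon/\zeta_K$ gives $\E\psi(r)-\E\psi(z)\le(C+1)\zeta_K\epsilon$, which proves \eqref{UI}.

Second, let $B$ be Borel sets with $\Pr(r\in B)\to0$. By \eqref{dens}, $\Nn_0(B)\to0$. Let $r^B$ equal $r$ when $r\in B$ and an erasure symbol otherwise, and let $\Nn_v^B$ be its law given $v$. Then $I(v;r^B)\le\E D(\Nn_v^B\|\Nn_0^B)$. Each of these divergences is at most $|v|^2/2$. For $|v|\le K$, we bound it instead by the $\chi^2$-divergence. With $\mathcal L_v=d\Nn_v/d\Nn_0$, this is
\[
\int_B(\mathcal L_v-1)^2d\Nn_0+\frac{\big(\int_B(\mathcal L_v-1)\,d\Nn_0\big)^2}{1-\Nn_0(B)}\le C_K|v|^2\,\Nn_0(B)^{1/2},
\]
by the Cauchy--Schwarz inequality, since $\int(\mathcal L_v-1)^4d\Nn_0=O(|v|^4)$ on $|v|\le K$. Combining the two bounds with \eqref{UI}, we obtain the following.

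\begin{proposition}\label{pr:rare}\normalfont
In Cases F and L, if $\Pr(r\in B)\to0$, then $I(v;r^B)=o(\epsilon)$.
\end{proposition}

\subsection{Spread of the State at a Given Scale}
We examine the state one scale at a time, as is done with entropy for self-similar measures~\cite{Hochman}. For an independent standard normal variable $N$ and $\tau>0$, let
\[
m(\tau)=\tau^{-2}\,\E\Var(x\mid x+\tau N),\qquad\kappa(u)=u^2e^{-u^2/4}.
\]
We need three facts about $m$, valid for any stationary loop.

First, let $X$ and $\tilde X$ have the law of $x$ and be conditionally i.i.d.\ given a $\sigma$-field $\mathcal F$. Then
\begin{equation}\label{pair}
m(\tau)\ge\tfrac13\,\E\kappa\big((X-\tilde X)/\tau\big).
\end{equation}
It suffices to take $\tau=1$. Revealing $\mathcal F$ can only reduce the estimation error, so we may argue conditionally on $\mathcal F$. Let $\phi$ be the density of $N$, and let $q\le(2\pi)^{-1/2}$ be that of $X+N$. The minimum mean-square error is
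\[
\frac12\int\frac{\E[(X-\tilde X)^2\phi(u-X)\phi(u-\tilde X)]}{q(u)}\,du\ge\frac1{2\sqrt2}\,\E\kappa(X-\tilde X).
\]

Second, for $\theta\ne0$,
\begin{equation}\label{shift}
\TV(x,x+\theta)\le\tfrac12\quad\Longrightarrow\quad m(|\theta|)\ge\tfrac1{20}.
\end{equation}
Indeed, if $p$ is the density of $x$, then $\nu=\min\{p,p(\cdot+\theta)\}$ has mass at least $1/2$, and $p\ge\frac12(\nu+\nu(\cdot-\theta))$. So $x$ can be generated in such a way that, with probability at least $1/2$, a fair coin picks it from a random pair of points at distance $|\theta|$. Let $\mathcal F$ reveal everything but the coin. Then \eqref{pair} gives $m(|\theta|)\ge e^{-1/4}/12>1/20$.

Third, for any Borel set $G$ with complement $B$,
\begin{equation}\label{upper}
(A^2-1)\,m(\tau)\le\tau^{-2}\,\E\big[g(r)^2;r\in G\big]+2A^2\big(\delta+I(v;r^B)\big).
\end{equation}
To see this, we use the I-MMSE formula~\cite{GSV}: for square-integrable $x$, the derivative of $I(x;\sqrt s\,x+N)$ in $s$ is $\frac12\E\Var(x\mid\sqrt s\,x+N)$, which is nonincreasing in $s$. With $Y=y+A\tau N$, it gives
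\begin{align*}
\tfrac12(1-A^{-2})\,m(\tau)&\le I(x;x+\tau N)-I(x;x+A\tau N)\\
&=h(Ax+A\tau N)-h(x'+A\tau N)\\
&\le h(Y)-h(x'+A\tau N\,|\,r)=I(Y;r).
\end{align*}
By the chain rule,
\[
I(Y;r)\le I(Y;r^B)+I(x';r\,|\,r^B)+I(Y;r\,|\,x',r^B).
\]
The first term is at most $I(v;r^B)$, and the second is at most $\delta$. Only the event $r\in G$ contributes to the third. Since $Y-x'=g(r)+A\tau N$, the Gaussian capacity bound shows that the third term is at most $\E[g(r)^2;r\in G]/(2A^2\tau^2)$. This proves \eqref{upper}.

\subsection{Regularity of the Actuator Map}
We now show that $g$ has light tails outside a negligible set of outputs. The set $\{\tau:m(\tau)\ge1/20\}$ is nonempty by \eqref{shift}, since $x$ has a density. It is bounded, since $m(\tau)\le\tau^{-2}\Var(x)$. Rescale the loop so that its supremum is $1$, and fix $\tau_0\in[1/2,1]$ with $m(\tau_0)\ge1/20$.

Call an output value $\rho$ \emph{regular} if $\TV(P_{x'|r=\rho},P_x)\le1/8$. By Pinsker's and Markov's inequalities, $r$ is irregular with probability at most $32\delta=o(\epsilon)$. For regular $\rho_1$ and $\rho_2$, we claim that
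\begin{equation}\label{step}
\TV(P_{v|r=\rho_1},P_{v|r=\rho_2})\le\tfrac14\quad\Longrightarrow\quad|g(\rho_1)-g(\rho_2)|\le1.
\end{equation}
Indeed, the two laws $P_{y|r=\rho_i}$ are then within $1/4$ of each other, and each is within $1/8$ of the law of $x+g(\rho_i)$. So \eqref{shift} applies to $\theta=g(\rho_1)-g(\rho_2)$, unless this is zero. We use \eqref{step} to choose a set $G$ with $\Pr(r\notin G)=o(\epsilon)$.

In Case L, let $B_0=\{\rho:\TV(P_{v|r=\rho},P_v)>1/8\}$. Pinsker's inequality gives $\Pr(r\in B_0)\le32I(v;r^{B_0})$. This is at most $16S\to0$, so Proposition~\ref{pr:rare} improves it to $o(\epsilon)$. Let $G$ be the set of regular points outside $B_0$. By \eqref{step}, $g$ varies by at most $1$ on $G$.

In Case F, the Bhattacharyya coefficient of the two laws in \eqref{step} equals
\[
e^{-|\rho_1-\rho_2|^2/8}\,\frac{p_r\big((\rho_1+\rho_2)/2\big)}{\sqrt{p_r(\rho_1)\,p_r(\rho_2)}}.
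\]
The limit of $p_r$ is log-concave, so on any fixed ball the fraction is at least $1-o(1)$. Two laws with coefficient $\beta$ are within total variation $\sqrt{1-\beta^2}$, which here is at most $|\rho_1-\rho_2|/2+o(1)$. Also, by \eqref{dens}, the irregular points of a fixed ball have Lebesgue measure $o(1)$. Hence, for radii $R\to\infty$ slowly enough, two statements hold in the ball $|\rho|\le R$: the hypothesis of \eqref{step} is met whenever $|\rho_1-\rho_2|\le2/5$, and every sub-ball of radius $1/10$ contains a regular point.

Let $G$ be the set of regular points with $|\rho|\le R-1$. Given $\rho_1,\rho_2\in G$, divide the segment between them into steps of length at most $1/5$, and move each interior point by at most $1/10$ to a regular point. Then \eqref{step} gives $|g(\rho_1)-g(\rho_2)|\le1+5|\rho_1-\rho_2|$.

In either case, recenter $g$ so that $\E[g(r)\mid r\in G]=0$. Put $d=g\one_G$ and $\sigma^2=\E d(r)^2/(A^2-1)$. By \eqref{upper} and Proposition~\ref{pr:rare}, $m(\tau)\le\sigma^2\tau^{-2}+o(1)$ uniformly in $\tau$. Taking $\tau=\tau_0$ shows that eventually $\sigma\ge1/10$. We may therefore divide the loop by $\sigma$ without losing the bounds on $g$, and we arrive at the following.

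\begin{proposition}\label{pr:reg}\normalfont
In Cases F and L, after rescaling and recentering, there are Borel functions $d$ such that
\begin{enumerate}
\item $\Pr(g(r)\ne d(r))=o(\epsilon)$, $\E d(r)=0$ and $\E d(r)^2=A^2-1$;
\item $|d(\rho)|\le C(1+|\rho|)$ in Case F, and $|d(\rho)|\le C$ in Case L;
\item $m(\tau)\le\tau^{-2}+o(1)$, uniformly in $\tau>0$.
\end{enumerate}
\end{proposition}

\subsection{A Prediction Inequality}
Let $\mu(v)=\int d(\rho)\,\Nn_v(d\rho)$ be the part of the action that the controller can predict. We bound it from below. Suppose that
\begin{equation}\label{split}
\mu=\mu_1+\mu_2,\qquad\|\mu_1(v)\|=O(\epsilon),\qquad\E|\mu_2(v)|=o(\epsilon).
\end{equation}
Take $k=1$ in Case F. In Case L, take $k=\lceil\eta/\epsilon\rceil$ for a fixed $\eta>0$. Choose integers $T\ge k$ with $T\epsilon\to\infty$ so slowly that $T\delta\to0$ and $T\Pr(g(r)\ne d(r))\to0$. In the stationary process, define
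\[
U=\sum_{t=0}^{T-1}A^{-t-1}d(r(t)),\qquad V=\sum_{t=0}^{k-1}d(r(t)).
\]
Let $\chi$ clip its argument to $[-K,K]$. We estimate $\E[\chi(U)V]$ in two ways.

\emph{Step 1: The outputs are almost independent.} The outputs after time $t$ depend on $r(t)$ only through $x(t+1)$. So the relative entropy of the law of $(r(0),\dots,r(T-1))$ with respect to the product law $P_r^{\otimes T}$ is
\[
\sum_tI\big(r(t);r(t+1),\dots,r(T-1)\big)\le T\delta\to0,
\]
and the two laws are within total variation $o(1)$. Under the product law,
\[
\E U^2\le1,\qquad\E U^4=O(1),\qquad\E V^2=O(1),\qquad\E UV=(A+1)(1-A^{-k}).
\]
The fourth-moment bound uses $\E d(r)^4\le C(A^2-1)$, which follows from Proposition~\ref{pr:reg}. Thus clipping $U$ changes $\E UV$ by at most $C/K$.

Under the true law, $V=V_1+V_2+V_3$, where
\[
V_i=\sum_{t<k}\mu_i(v(t))\quad(i=1,2),\qquad V_3=\sum_{t<k}\big(d(r(t))-\mu(v(t))\big).
\]
Here $\|V_1\|\le k\|\mu_1(v)\|=O(1)$ and $\E|V_2|=o(1)$. The terms of $V_3$ are martingale differences, so $\|V_3\|^2\le k(A^2-1)=O(1)$. Hence $V$ is uniformly integrable under both laws. It follows that, under the true law, $U$ is tight and
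\begin{equation}\label{lowerUV}
\|\chi(U)\|\le1+o(1),\qquad\E[\chi(U)V]\ge(A+1)(1-A^{-k})-C/K-o(1).
\end{equation}

\emph{Step 2: $U$ hardly depends on the channel noise.} Run a second copy of the process, marked by tildes, with the same initial state and the same disturbances, but with independent channel noise and controller randomness. Then $x(T)$ and $\tilde x(T)$ are conditionally i.i.d.\ given the initial state and the disturbances. By \eqref{plant}, with probability $1-o(1)$,
\[
A^{-T}\big(x(T)-\tilde x(T)\big)=\tilde U-U.
\]
Since $\kappa$ is bounded, \eqref{pair} and Proposition~\ref{pr:reg} give $\E\kappa(U-\tilde U)\le3m(A^T)+o(1)\to0$. As $U-\tilde U$ is tight, it tends to $0$ in probability. Moreover, $\E[\chi(\tilde U)V_3]=0$, because $z(t)$ is independent of $(v(t),\tilde U)$. Therefore
\begin{equation}\label{upperUV}
\E[\chi(U)V]=\E[\chi(\tilde U)V]+o(1)=\E[\chi(\tilde U)V_1]+o(1)\le k\|\mu_1(v)\|+o(1).
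\end{equation}

Comparing \eqref{lowerUV} with \eqref{upperUV} and letting $K\to\infty$ yields $k\|\mu_1(v)\|\ge(A+1)(1-A^{-k})-o(1)$. In Case L this reads $\liminf\|\mu_1(v)\|/\epsilon\ge2(1-e^{-\eta})/\eta$, and we let $\eta\to0$. Both cases can be stated together.

\begin{proposition}\label{pr:pred}\normalfont
In Cases F and L, every decomposition \eqref{split} satisfies $\|\mu_1(v)\|\ge(1-o(1))\,(A^2-1)/A$.
\end{proposition}

\subsection{Fixed Pole}
Suppose that $\Sst=\Ssh$. Every stationary loop has $S\ge\Ssh$ by \eqref{balance}, so there is a sequence of loops in Case F. By Scheff\'e's lemma, $\int(1+|\rho|^2)\,|p_r-p_{r_\infty}|\,d\rho\to0$. With the growth bound on $d$, this gives
\[
\E d(r_\infty)\to0,\qquad\E d(r_\infty)^2\to A^2-1.
\]
Since $\nabla\mu(v)=\E[z\,d(v+z)]$, we also have $|\mu(v)|+|\nabla\mu(v)|\le C(1+|v|)$. The convergence of $v$ in law and the uniform integrability of $|v|^2$ then give $\E\mu(v)^2-\E\mu(v_\infty)^2\to0$.

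Now we use the Gaussian maximal correlation inequality~\cite{Gebelein,Witsenhausen}: if the pairs $(X_i,Y_i)$ are independent and jointly Gaussian with correlation $\varrho$, then $\Var\,\E[F(Y)|X]\le\varrho^2\,\Var F(Y)$ for all square-integrable $F$. For $(v_\infty,r_\infty)$ we have $\varrho^2=1-A^{-2/n}$. Proposition~\ref{pr:pred} with $\mu_1=\mu$ therefore gives
\[
(1-A^{-2})(A^2-1)\le\liminf\E\mu(v)^2\le(1-A^{-2/n})(A^2-1).
\]
This is false for $n\ge2$, which proves our first result.

\begin{theorem}\label{th:gap}\normalfont
For every $n\ge2$ and $A>1$, we have $\Sst>n(A^{2/n}-1)$.
\end{theorem}

\subsection{Low SNR}
Consider any sequence in Case L. Let $b=\E[z\,d(z)]$. By Bessel's inequality and \eqref{dens},
\[
|b|^2\le\E d(z)^2\le e^{S/2}(A^2-1).
\]
The remainder $Q(v)=\mu(v)-\mu(0)-\langle b,v\rangle$ is the inner product of $d$ and $\mathcal L_v-1-\langle v,\cdot\rangle$ in $L^2(\Nn_0)$. Hence
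\[
|Q(v)|\le\|d(z)\|\big(e^{|v|^2}-1-|v|^2\big)^{1/2}\le C_K\sqrt\epsilon\,|v|^2\qquad\text{for }|v|\le K.
\]
For $|v|>K\ge1$, the bound $|d|\le C$ gives $|Q(v)|\le(2C/K^2+|b|)\,|v|^2$. Since $K$ is arbitrary and $S=O(\epsilon)$, we get $\E|Q(v)|=o(\epsilon)$. Also $\mu(0)=-\E Q(v)$, because $\mu(v)$ and $v$ have mean zero. So \eqref{split} holds with $\mu_1(v)=\langle b,v\rangle$.

Let $\lambda_1$ be the largest eigenvalue of $\Sigma$. Then $\|\mu_1(v)\|^2\le(1+o(1))(A^2-1)\lambda_1$, and Proposition~\ref{pr:pred} gives $\lambda_1\ge(1-o(1))(A^2-1)$. Thus $S-\lambda_1=o(\epsilon)$: almost all the power lies in one real dimension. By \eqref{balance},
\[
A^2\le\det(I_n+\Sigma)\le(1+\lambda_1)\,e^{S-\lambda_1}=1+S+o(\epsilon^2).
\]
Hence no sequence of loops with $A\downarrow1$ can have $S\le A^2-1-c\epsilon^2$ for a fixed $c>0$. Together with \eqref{basic}, this gives the following.

\begin{theorem}\label{th:low}\normalfont
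For fixed $n\ge2$, as $A\downarrow1$, we have $\Sst=A^2-1-o((A-1)^2)$.
\end{theorem}

\begin{remark}
We have $\Slin-\Ssh\sim2(1-1/n)(A-1)^2$. Theorem~\ref{th:low} therefore says that $(\Slin-\Sst)/(\Slin-\Ssh)\to0$. For rapidly sampled plants, the linear scheme of~\cite{Liu} is optimal to second order among all static actuators.
\end{remark}

\section{Static-Actuator Case: Nonlinear Design}\label{sec:design}
In this section the controller is a fixed map $v=f(x)$, and a prime denotes the value of a signal in the next slot.

\subsection{Design for an Arbitrary Pole}
We keep the linear scheme on the first coordinate and use the second for a rare reset pulse, in the spirit of event-triggered control~\cite{Astrom}. Fix positive $c_1,c_2$ with
\[
1-A^{-2}<c_1^2<c_2^2<A^2-1.
\]
For a large level $\ell$, let $\mathcal I=[\ell,\ell+1]$ and
\[
g(r)=r_1+A\ell\,\one\{r_2>c_1\ell\},\qquad
f(x)=\begin{cases}(A-A^{-1})\,x\,e_1,&x\notin\mathcal I,\\ c_2\ell\,e_2,&x\in\mathcal I.\end{cases}
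\]
In this subsection, the constants $c,C>0$ do not depend on large $\ell$ or on $\sigma_w\le1$. Put $\nu^2=1+\sigma_w^2$.

A false pulse has probability $q\le e^{-c_1^2\ell^2/2}$, and a pulse is missed with probability at most $e^{-(c_2-c_1)^2\ell^2/2}$. Hence $\E[x'^2|x]\le C$ on $\mathcal I$, while off $\mathcal I$,
\[
\E[x'^2|x]=A^{-2}x^2+\nu^2+q(A^2\ell^2-2\ell x).
\]
It follows that $\sup_t\E x^2(t)\le C$. Define
\[
\Delta(x)=|f(x)|^2+(A^2-1)\big(\E[x'^2|x]-x^2-\nu^2\big).
\]
Off $\mathcal I$, the terms in $x^2$ cancel and $\Delta(x)=(A^2-1)\,q\,(A^2\ell^2-2\ell x)$. On $\mathcal I$, we have $\Delta(x)\le(c_2^2-A^2+1)\ell^2+C\le-c\ell^2$. When $\E\Delta(x(t))$ is averaged over time, the second moments of the state telescope. Thus
\begin{equation}\label{pulse}
\snr\le(A^2-1)\nu^2+\ell^2(Cq-c\,p_{\mathcal I}),\qquad p_{\mathcal I}=\liminf_T\frac1T\sum_{t<T}\Pr(x(t)\in\mathcal I).
\end{equation}

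It remains to show that true pulses are much more frequent than false ones. Fix $k$ with $s^2=\sum_{j=0}^{k-1}A^{-2j}>c_1^{-2}$. From any time $t$, run the linear recursion $y'=y/A-z_1+w$ for $k$ steps, starting at $x(t)$. Given $x(t)$, the result is Gaussian with mean $A^{-k}x(t)$ and variance $\nu^2s^2$. Since $\E x^2(t)\le C$, it lies in $\mathcal I$ with probability at least $e^{-\ell^2/(2s^2)-C\ell}$. Independently, with probability $(1-q)^k\ge1/2$, we have $z_2\le c_1\ell$ in all $k$ slots. When both events occur, the plant follows the linear recursion until it enters $\mathcal I$, which it does by time $t+k$. Therefore
\[
(k+1)\,p_{\mathcal I}\ge\tfrac12e^{-\ell^2/(2s^2)-C\ell}.
\]
Because $s^{-2}<c_1^2$, we can fix $\ell$ so large that the last term in the bound \eqref{pulse} is below a negative constant for all $\sigma_w\le1$. Letting $\sigma_w\to0$ gives the following.

\begin{theorem}\label{th:pulse}\normalfont
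For every $n\ge2$ and $A>1$, we have $\Sst<A^2-1$.
\end{theorem}

\subsection{Design for a Large Pole}
Here we do not try to make the next state small. We make it a finely quantized copy of the $n$-dimensional channel noise, written on the real line. The controller can then send it with an almost Gaussian input law.

\emph{Step 1: Writing vectors on the line.} Let $A$ be large, and put
\[
L=\lceil A^{1/(2n)}\rceil,\qquad B=\log A,\qquad L'=L+2B,\qquad W=L^{2n-1},\qquad\sigma_w\le1/L.
\]
On the additive group $\Lambda=\R\times(L^{-1}\Z)^{n-1}$, define $\iota(y)=\sum_{i=1}^nL^{2(i-1)}y_i$. This map is additive, and it sends $\Lambda\cap[0,L)^n$ bijectively onto $[0,W)$. So every state has a unique representation
\begin{equation}\label{rep}
Ax=jW+\iota(q),\qquad j\in\Z,\quad q\in\Lambda\cap[0,L)^n.
\end{equation}
Let $\pi:\R^n\to\Lambda$ round the last $n-1$ coordinates to the nearest multiple of $1/L$, with ties rounded up. Then $\pi(q+z)=q+\pi(z)$ for $q\in\Lambda$.

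\emph{Step 2: Placing the indices in the signal space.} Let
\[
s_j=\inf\{|y|:y\in\Lambda,\ A\iota(y)\in[jW,(j+1)W)\}.
\]
The ball of radius $s$ meets $\Lambda$ in segments parallel to $e_1$. A segment of length $u$ accounts for at most $(A/W)(u+2W/A)$ indices $j$. Extend each segment by $W/A$ at both ends, and thicken it to a box of cross-section $L^{1-n}$. These boxes are disjoint and lie in the ball of radius $s+\eta$, where $\eta=W/A+\sqrt n/L=O(1/L)$. If $\omega_n$ is the volume of the unit ball, it follows that
\[
\#\{j:s_j\le s\}\le AL^{-n}\omega_n(s+\eta)^n.
\]
Tile $\R^n$ by cubes of side $L'$. A ball of radius $R$ meets at least $\omega_n(R/L')^n$ of them. List the indices by increasing $s_j$ and the cubes by increasing distance from the origin, and match the two lists. Write the cube of index $j$ as $\mathcal C_j=c_j+[-B,L+B)^n$. Comparing the two counts gives
\begin{equation}\label{cube}
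|v|\le A^{1/n}(L'/L)(s_j+\eta)+\sqrt n\,L'\qquad\text{for all }v\in\mathcal C_j.
\end{equation}
Call $j$ \emph{active} if $s_j\le2B$. For large $A$, all active cubes lie in the ball of radius $A$.

\emph{Step 3: The maps.} With $j$ and $q$ as in \eqref{rep}, set
\[
f(x)=\begin{cases}c_j+q,&j\text{ active},\\ Ax\,e_1+2A\,e_2,&\text{otherwise},\end{cases}
\qquad
g(r)=\begin{cases}iW+\iota(\pi(r-c_i)),&r\in\mathcal C_i,\ i\text{ active},\\ r_1,&\text{otherwise}.\end{cases}
\]
Consider the event $\mathcal G=\{|z|+|w|<B\}$, which is independent of $x$. On $\mathcal G$, if $j$ is active, then $r\in\mathcal C_j$ and $x'=w-\iota(\pi(z))$. If $j$ is not active, then $r$ misses all active cubes and $x'=w-z_1$. Either way, $x'=\iota(y)$ for some $y\in\Lambda$ with $|y|\le|z|+|w|+\eta\le2B$. So the next index is active, and \eqref{cube} gives
\begin{equation}\label{good}
|v'|\le A^{1/n}(L'/L)\big(|z|+|w|+2\eta\big)+\sqrt n\,L'\qquad\text{on }\mathcal G.
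\end{equation}

\emph{Step 4: Large noise values.} For large $A$ we have $|\iota(y)|\le A|y|$. Hence $|x'|\le2AB$ on $\mathcal G$, and $|g|\le A^3$ on the active cubes. In every slot,
\[
|f(x)|\le A|x|+2A,\qquad|x'|\le2A|x|+2A^3+|z|+|w|.
\]
The number $\beta=\|(1+|z|+|w|)\one_{\mathcal G^c}\|$ decays faster than any power of $A$. If $\|x\|\le A^2$, then $\|x'\one_{\mathcal G^c}\|\le4A^3\beta$. For large $A$ this implies $\|x'\|\le A^2$ and $\|v'\one_{\mathcal G^c}\|\le1$. By induction the plant is stabilized. By \eqref{good} and $\|z\|=\sqrt n$, we have $\|v(t)\|\le\sqrt n\,A^{1/n}(1+O(B/L))$ for all $t\ge1$. We have shown the following.

\begin{theorem}\label{th:high}\normalfont
For fixed $n\ge2$, as $A\to\infty$,
\[
\Sst=n(A^{2/n}-1)\big(1+O(A^{-1/(2n)}\log A)\big).
\]
\end{theorem}

\begin{remark}
The typical state in this design lies on a comb with widely spaced teeth, so its variance is far larger than its entropy power. A criterion based on a signal-to-distortion ratio, such as that of~\cite{Khina}, does not capture the gain.
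\end{remark}

\section{Clocked-Actuator Case: Optimal Design}\label{sec:clock}
\subsection{Single-Plant Case}
Following the splitting idea of~\cite{Kumar}, we divide the state into $n$ digits and refine each digit on its own coordinate. The new point is that the receiver need not store or decode anything. If each correction is rounded before it is applied, the digits stay separate inside the plant, which accumulates the corrections itself.

\emph{Step 1: Digits.} Fix a large period $p$. Let $a=A^{1/n}$, $L=\lceil a^p\rceil\ge4$ and $\sigma_w\le A^{-p}/p$. Every real number $X$ has a unique expansion
\[
X=\sum_{i=1}^nL^{i-1}\xi_i,\qquad\xi=\xi(X)\in\R\times\Z^{n-1},\qquad\xi_1,\dots,\xi_{n-1}\in[-L/2,L/2).
\]
If also $X=\sum_iL^{i-1}\eta_i$ with $\eta\in\R\times\Z^{n-1}$, then
\begin{equation}\label{carry}
|\xi(X)|\le|\eta|/(1-2/L).
\end{equation}
Indeed, there are integer carries with $c_1=0$, $\eta_i+c_i=\xi_i+Lc_{i+1}$ for $i<n$, and $\eta_n+c_n=\xi_n$. A centered residue has least modulus, so $|\xi_i|\le|\eta_i+c_i|$, and hence $L|c_{i+1}|\le2|\eta_i+c_i|$. Thus $|\xi|\le|\eta+c|\le|\eta|+(2/L)|\eta+c|$, which gives \eqref{carry}.

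\emph{Step 2: The maps.} In a period starting at time $t_0$, put $X_k=A^{p-k}x(t_0+k)$ for $0\le k\le p$. Write $[u]=\lfloor u+1/2\rfloor$. In slot $k$, for factors $\alpha_k$ and $\beta_k$ chosen below, use
\begin{equation}\label{clockmaps}
v=\alpha_k\,\xi(X_k),\qquad g_k(r)=A^{k+1-p}\Big(\beta_kr_1+\sum_{i=2}^nL^{i-1}[\beta_kr_i]\Big).
\end{equation}
Then $X_{k+1}=\sum_iL^{i-1}\eta_i$, where $\eta\in\R\times\Z^{n-1}$ is given by
\begin{equation}\label{eta}
\eta=(1-\alpha_k\beta_k)\,\xi(X_k)-\beta_kz+e.
\end{equation}
The first coordinate of the error vector $e$ is $A^{p-k-1}w$, and the others are rounding errors. So $\|e\|\le\sqrt n$.

Assume that $\|x(t_0)\|\le1$. Since $A^p\le L^n$, we have $|\xi_n(X_0)|\le L|x(t_0)|+1$. Hence $\|\xi(X_0)\|\le\sqrt n\,s_0$ with $s_0=2L$.

\emph{Step 3: Refinement slots.} Let $b=a/(1-2/L)$. For $k<p-2$, set
\[
\alpha_k=\frac{\sqrt{b^2-1}}{s_k},\qquad\beta_k=\frac{s_k\sqrt{b^2-1}}{b^2},\qquad s_{k+1}=\frac{s_k}a+2.
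\]
Suppose that $\|\xi(X_k)\|\le\sqrt n\,s_k$. Then $\E|v|^2\le n(b^2-1)$. The first two terms in \eqref{eta} are orthogonal and $1-\alpha_k\beta_k=b^{-2}$, so their sum has norm at most $\sqrt n\,s_k/b$. By \eqref{carry}, $\|\xi(X_{k+1})\|\le\sqrt n\,s_{k+1}$. After these slots, $s_{p-2}\le4a^2+2a/(a-1)$, which does not depend on $p$.

\emph{Step 4: Two clearing slots.} The digits are now small, but the integer ones have weights as large as $L^{n-1}$ and must be removed. If $\beta_k=1/\alpha_k$, then
\[
\eta_1=-z_1/\alpha_k+A^{p-k-1}w,\qquad\eta_i=-[z_i/\alpha_k]\quad(i\ge2).
\]
Note that $|[u]|\le2|u|\,\one\{|u|\ge1/2\}$. In slot $p-2$, take $\alpha_k=1/\beta_k=p^{1/4}$. This costs energy $O(p^{1/2})$ and leaves $\|\xi(X_{p-1})\|=O(p^{-1/4})$. In slot $p-1$, take $\alpha_k=1/\beta_k=p^{2/3}$. This costs energy $O(p^{5/6})$ and leaves
\[
\|x(t_0+p)\|=\|X_p\|\le p^{-2/3}+p^{-1}+O\big(L^{n-1}e^{-p^{4/3}/32}\big).
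\]
Since $\log L=O(p)$, this is at most $1$ for large $p$.

The same bounds therefore hold in every period, so the plant is stabilized, with $\snr\le n(b^2-1)+O(p^{-1/6})$. As $p\to\infty$, this tends to $\Ssh$. Together with \eqref{basic}, we have the following result.

\begin{theorem}\label{th:clock}\normalfont
For every $n\ge2$ and $A>1$, we have $\Scl=n(A^{2/n}-1)$. For any larger SNR, the periodic memoryless maps \eqref{clockmaps} with a sufficiently long period stabilize the plant.
\end{theorem}

\begin{remark}
Both ingredients of \eqref{clockmaps} are needed. Without rounding, the actuator is linear and requires $\snr\ge A^2-1$. Without the clock, Theorem~\ref{th:gap} applies. In the protocol of~\cite{Liu}, the clock could be a counter of the symbols received since the digital header.
\end{remark}

\subsection{Multi-Plant Case}
Consider $M$ plants with pole $A$, controlled over separate complex channels with coefficients $H_i$, with all noises independent. The average powers obey $\sum_i\mathsf P_i\le\mathsf P_0$, and $\gamma_0=\mathsf P_0/\sigma_z^2$. For any one loop, the noises of the other loops act as private randomness of the controller. The single-plant results therefore apply to each loop separately, and give the following rule.

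\begin{criteria*}[Slow fading, complex channels]\normalfont
With clocked actuators, the $M$ plants can be stabilized if
\[
\sum_{i=1}^M\frac{2(A-1)}{|H_i|^2}<\gamma_0.
\]
If the left side exceeds $\gamma_0$, they cannot be stabilized by any scheme, with or without coding. Within the class of static actuators, the same two statements hold with $2(A-1)$ replaced by $\Sst$, which lies strictly between $2(A-1)$ and $A^2-1$.
\end{criteria*}

\section{Numerical Results}\label{sec:num}
Table~\ref{tab} evaluates the closed-form thresholds for the complex channel. The static threshold lies strictly between its second and third columns. At the pole $A=1.5$ used in~\cite{Liu}, the power that serves four plants with linear maps serves five with clocked maps, if the channel gains are equal.

\begin{table}[h]
\centering
\caption{SNR thresholds for $n=2$}\label{tab}
\begin{tabular}{cccc}
\hline
$A$ & Linear, $A^2-1$ & Clocked, $2(A-1)$ & Saving (dB)\\
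\hline
1.1 & 0.21 & 0.20 & 0.21\\
1.5 & 1.25 & 1 & 0.97\\
3 & 8 & 4 & 3.01\\
9 & 80 & 16 & 6.99\\
\hline
\end{tabular}
\end{table}

\section{Concluding Remarks}\label{sec:con}
For a scalar plant and a Gaussian channel with at least two real dimensions, the linear coding-free threshold can be lowered all the way to the Shannon limit without storing any received symbol, provided that the actuator has a clock. A static actuator can always beat the linear threshold, but it never reaches the Shannon limit. It recovers a vanishing fraction of the difference as $A\to1$, and its loss in decibels vanishes as $A\to\infty$.

Two questions remain. Our lower bounds come from limiting arguments, so the size of $\Sst-\Ssh$ at a given pole is unknown. Also, our designs save power by making the control actions large relative to the disturbance, so their cost $\Jave$ is finite but can be very large. The best tradeoff between cost and power for nonlinear coding-free maps is open.

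\end{document}
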